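# A Direct Proof of the Isometry-Based Recovery Guarantee for the Block Threshold Feature

Claude

*Autonomous unpublished manuscript*

***Abstract*—The block threshold feature (BTF) estimates the support of a spectrum with $k$ nonzero blocks of length $d$ by keeping the $k$ largest blocks of a correlation vector. Lu, Xu, Wang and Tian guarantee noiseless recovery of these blocks under a condition on the block-coherence $\mu_B$, the sub-coherence $\nu$, and a restricted isometry constant $\delta$ of the active block rows of the Gram matrix. We prove their theorem with one triangle inequality and one use of Cauchy–Schwarz. The proof needs only the lower isometry inequality, at the transmitted signal only, and it weakens the condition to $\sqrt{k}\,d\mu_B<\sqrt{1-\delta}$, whose constant is best possible. We also give short proofs of their three companion guarantees, with the assumptions that the original proofs use without stating. The two coherence-only guarantees assume $\nu\le d\mu_B$. The noisy isometry-based guarantee, read at the transmitted signal, assumes noise in the span of the active columns, and we add a correction term for other noise. Examples show that these assumptions cannot simply be dropped.**

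***Index Terms*—Block coherence, block sparsity, restricted isometry, support recovery, thresholding.**

## I. INTRODUCTION

In wideband spectrum sensing, a receiver must decide from few measurements which frequency bands are occupied. The BTF makes this decision without iterating: it correlates the measurements with the dictionary and keeps the strongest blocks.

Lu, Xu, Wang and Tian [1] give four recovery guarantees for this rule. We regard their Theorem 2 as the main one. It combines the mutual incoherence property (MIP) with the restricted isometry property (RIP), and it is the basis of the noisy guarantee from which they design their dictionary learning objective. Its proof is also the one that depends on substantial outside results. This paper shows that none of those results is needed.

### A. Related Work

The proof of [1, Th. 2] follows the exact recovery analysis of Tropp [2], in the block form due to Eldar, Kuppinger and Bölcskei [3]. It represents the measurements through the pseudoinverse of the active subdictionary and applies a mixed matrix norm inequality. It then imports from [3] a bound that rests on inverting the Gram matrix by a Neumann series.

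The closest earlier work is by Ben-Haim and Eldar [4], who analyze the same selection rule. Without noise, their Theorem 1 guarantees recovery if

$$(1-(d-1)\nu)\min_{i\in\Omega}\|\mathbf x[i]\|_2>(2k-1)d\mu_B\max_{i\in\Omega}\|\mathbf x[i]\|_2, \tag{1}$$

where $\Omega$ indexes the nonzero blocks of the signal $\mathbf x$. Their proof estimates active and inactive correlations separately. Example 2 shows that (1) does not cover the theorem proved here. Bajwa and Mixon [5] treat random supports and measure interference against $\|\mathbf x\|_2$, as we do. Scalar thresholding is analyzed in [6, Th. 5.16] and [7].

The individual estimates below are standard. The triangle inequality for an inactive block is used in [4]. Appendix B uses the scalar thresholding estimate of [6], [7]. The largest-block step in Appendix C comes from Donoho, Elad and Temlyakov [8] and its block extension in [4]. What we add is the observation that, for the main theorem, the first of these estimates is enough.

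### B. Our Contributions

1) *A direct proof of the main theorem:* The condition of [1, Th. 2] implies $kd\mu_B<\sqrt{1-\delta}$. Let $\mathbf t$ be the noiseless correlation vector. Every inactive block $j$ and active block $i$ then satisfy
$$\|\mathbf t[j]\|_2\le\sqrt k\,d\mu_B\|\mathbf x\|_2<\sqrt{1-\delta}\,\|\mathbf x\|_2\le\|\mathbf t[i]\|_2 .$$
The last inequality is the lower RIP hypothesis itself. This is the entire argument, and it also yields a weaker sufficient condition with an optimal constant.

2) *Short proofs of the companion guarantees:* One entrywise bound proves [1, Ths. 1 and 3] under the assumption $\nu\le d\mu_B$ used in their original proofs. One extra estimate proves [1, Th. 4] for noise in the span of the active columns, and a corrected version for arbitrary noise.

3) *The scope of the statements:* The coherence-only guarantees are false if $\nu$ is unrestricted. The hypotheses of the isometry-based guarantees are never met if the RIP is required of all block-sparse vectors, so we require it only at the transmitted signal. Under that reading the main theorem remains true, while the noisy guarantee needs our correction.

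### C. Organization and Notations

Section II states the guarantees, numbered as in [1], and compares the proofs. Section III gives examples, and Section IV concludes. The proofs are in the appendices.

We write $\mathbf D_p$ for the $p$-th column of $\mathbf D$, and $\mathbf D[i]$, $\mathbf x[i]$ for $i$-th blocks. For a matrix, $\|\cdot\|_2$ is the spectral norm. For a vector, $\|\mathbf v\|_{2,\infty}=\max_i\|\mathbf v[i]\|_2$.

## II. MODELS AND RECOVERY GUARANTEES

### A. Signal Model

The dictionary $\mathbf D\in\mathbb R^{m\times n}$ has unit-norm columns, grouped into $n_B$ blocks of length $d$. The signal $\mathbf x$ has exactly $k$ nonzero blocks, $1\le k<n_B$. They are called active and are indexed by $\Omega$. With noise $\mathbf n$, put

$$\mathbf y=\mathbf D\mathbf x+\mathbf n,\qquad \mathbf t=\mathbf D^T\mathbf y .$$

The BTF output $\tilde{\mathbf x}$ keeps the $k$ blocks of $\mathbf t$ of largest norm and is zero elsewhere. We say that the BTF *succeeds* if

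$$\|\mathbf t[j]\|_2<\|\mathbf t[i]\|_2\qquad\text{for all } i\in\Omega,\ j\notin\Omega .$$

Then $\tilde{\mathbf x}$ and $\mathbf x$ have the same nonzero blocks. This is the criterion used in the appendices of [1].

### B. The Recovery Guarantees

*Definition 1 (Coherences [3]):* The block-coherence is $\mu_B=\frac1d\max_{i\ne j}\|\mathbf D[i]^T\mathbf D[j]\|_2$. The sub-coherence $\nu$ is the largest $|\mathbf D_p^T\mathbf D_q|$ over distinct columns of a common block, with $\nu=0$ if $d=1$. We abbreviate

$$\lambda=1-(d-1)\nu-(k-1)d\mu_B\le1 .$$

*Definition 2:* A number $\delta\in[0,1)$ is a *lower isometry constant at* $\mathbf x$ if

$$\|\mathbf D[i]^T\mathbf D\mathbf x\|_2\ge\sqrt{1-\delta}\,\|\mathbf x\|_2\qquad\text{for all } i\in\Omega. \tag{2}$$

In [1], $\delta$ is $\delta_{\max,\Omega}$, the largest block RIP constant of the matrices $\mathbf D[i]^T\mathbf D$, $i\in\Omega$. The conditions there can hold only if it is below 1. It satisfies (2) by definition, together with the upper inequality $\|\mathbf D[i]^T\mathbf D\mathbf x\|_2\le\sqrt{1+\delta}\,\|\mathbf x\|_2$. Thus (2) assumes less than [1] does.

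As in [1, App. A], $x_{\min}$ and $x_{\max}$ are the entries of least and greatest magnitude within the active blocks.

*1) Noiseless Case:* Here $\mathbf n=\mathbf 0$.

*Theorem 1:* Suppose that $\nu\le d\mu_B$, that $x_{\min}\ne0$, and that

$$\frac{x_{\min}^2}{x_{\max}^2}\ge 2kd^2\mu_B+k^2d^4\mu_B^2. \tag{3}$$

Then the BTF succeeds, and $\tilde{\mathbf x}$ and $\mathbf x$ have the same nonzero entries.

*Proof:* See Appendix B. ∎

*Remark 1:* The assumption $\nu\le d\mu_B$ is missing from the statement of [1, Th. 1]. It enters the proof there in the equivalent form $\mu\le d\mu_B$, where $\mu$ is the ordinary coherence. It is automatic for orthonormal blocks, but cannot be omitted in general (Example 3).

*Theorem 2 (Main theorem):* Let $\delta$ satisfy (2), and put $\alpha=\sqrt{(1-\delta)/(1+\delta)}$. The BTF succeeds if

$$kd<\frac{\alpha}{1+\alpha}\left(d+\frac{1-(d-1)\nu}{\mu_B}\right). \tag{4}$$

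It also succeeds under the weaker condition

$$\sqrt k\,d\mu_B<\sqrt{1-\delta}. \tag{5}$$

*Proof:* See Appendix A. ∎

*Remark 2:* Condition (4) is exactly that of [1, Th. 2], and no assumption has been added. Requiring (2) only at $\mathbf x$ also gives the theorem content. Suppose that (2) held for every vector with at most $k$ nonzero blocks. A unit vector supported on one block $j\ne i$ would give $\sqrt{1-\delta}\le d\mu_B$, contradicting (5) and hence (4). So the uniform reading is vacuous. The proof in [1] invokes the RIP only at $\mathbf x$, and Example 1 shows that the hypotheses can then be met.

*2) Noisy Case:* We use three measures of the noise.

*Definition 3:* Let $\mathbf w$ be the component of $\mathbf n$ orthogonal to all active columns, and put

$$\mu_n=\max_p|\mathbf D_p^T\mathbf n|,\qquad \eta=\max_{i\in\Omega}\|\mathbf D[i]^T\mathbf n\|_2,\qquad \eta_\perp=\|\mathbf D^T\mathbf w\|_{2,\infty}.$$

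*Theorem 3:* Suppose that $\nu\le d\mu_B$, that $x_{\min}\ne0$, and that

$$\frac{x_{\min}^2}{x_{\max}^2}\ge 2kd^2\mu_B+k^2d^4\mu_B^2+\frac{\mu_n^2}{|x_{\max}|}+\frac{(2+2kd^2\mu_B)\mu_n}{|x_{\max}|}. \tag{6}$$

Then the BTF succeeds, and $\tilde{\mathbf x}$ and $\mathbf x$ have the same nonzero entries.

*Proof:* See Appendix B. ∎

*Theorem 4:* Let $\delta$ satisfy (2), and put

$$\beta=\frac{\sqrt{1-\delta}\,\|\mathbf x\|_2-\eta-\eta_\perp}{\sqrt{1+\delta}\,\|\mathbf x\|_2+\eta}. \tag{7}$$

The BTF succeeds if $\beta>0$ and

$$kd<\frac{\beta}{1+\beta}\left(d+\frac{1-(d-1)\nu}{\mu_B}\right). \tag{8}$$

*Proof:* See Appendix C. ∎

*Remark 3:* Deleting $\eta_\perp$ from (7) gives the $\beta$ of [1, Eq. (12)], whose positivity is implicit there. The proof of [1, Th. 4] applies to $\mathbf y$ an inequality derived for vectors in the span of the active columns. For such $\mathbf y$ we have $\eta_\perp=0$, and the two theorems have the same condition. For other noise, the uncorrected statement is false when the RIP is read at $\mathbf x$ (Example 4). It is vacuous when the RIP is read uniformly, because $0<\beta\le\alpha$ makes (8) imply (4).

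### C. Comparison of the Proofs

The proof in [1] compares an inactive correlation with the *largest* active one. It then uses both isometry inequalities to pass from the largest active correlation to the smallest.

The shortest implementation of this plan that we know uses the largest-block argument of [4], [8], reproduced in (11) below. If $\mathbf x[l]$ is a largest block, it gives

$$\|\mathbf t[j]\|_2\le kd\mu_B\|\mathbf x[l]\|_2<\alpha\lambda\|\mathbf x[l]\|_2\le\alpha\|\mathbf t[l]\|_2\le\|\mathbf t[i]\|_2 .$$

Appendix A avoids the detour through $\mathbf t[l]$, since (2) already bounds every active correlation in terms of $\|\mathbf x\|_2$. Table I lists what is saved.

**TABLE I. Ingredients of Three Proofs of Theorem 2**

| Ingredient | [1] with [3] | Largest block | Appendix A |
|---|---|---|---|
| Pseudoinverse and mixed matrix norms | yes | no | no |
| Bound on the inverse Gram matrix | yes | no | no |
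| Spectral bound in terms of $\nu$ | yes | yes | no |
| Interference among active blocks | yes | yes | no |
| Upper isometry inequality | yes | yes | no |
| Interference on an inactive block | yes | yes | yes |
| Lower isometry inequality | yes | yes | yes |

## III. EXAMPLES

### A. Strength of the Main Theorem

*Example 1 (Sharpness):* Let $0<\gamma\le1/\sqrt k$. Let $\mathbf A\in\mathbb R^{(k+1)\times(k+1)}$ have as columns the first $k$ standard basis vectors and $(\gamma,\dots,\gamma,\sqrt{1-k\gamma^2})^T$. Put $\mathbf D=\mathbf A\otimes\mathbf I_d$, so that $d\mu_B=\gamma$ and $\nu=0$.

Let the first $k$ blocks of $\mathbf x$ equal a unit vector $\mathbf u$, and let the last be zero. Without noise, $\mathbf t[i]=\mathbf u$ for $i\le k$ and $\mathbf t[k+1]=k\gamma\mathbf u$. Both isometry inequalities hold at $\mathbf x$ with $\delta=1-1/k$.

Condition (5) reads $\gamma<1/k$, which is exactly when the BTF succeeds. Its constant therefore cannot be improved for any $k$ or $d$. Condition (4) reads $\gamma<1/(k\sqrt{2k-1}+k-1)$.

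*Example 2 (Comparison with [4]):* Take the same dictionary with $k=2$, $d=1$ and $\gamma=0.0035$, and let $\mathbf x=(1,0.01,0)^T$. Both isometry inequalities hold at $\mathbf x$ with $\delta=1/1.0001$, so $\alpha=0.01/\sqrt{2.0001}$. Condition (4) holds because $2\gamma=0.007<0.00704<\alpha(1-\gamma)$. Condition (1) fails because $0.01<3\gamma$.

### B. The Assumptions in the Companion Guarantees

*Example 3 (Unrestricted sub-coherence):* Let $d=2$, $k=1$, $s=1/10$, $c=\sqrt{1-s^2}$, and

$$\mathbf D=\begin{bmatrix}c&-c&0&0\\ s&s&1/\sqrt2&1/\sqrt2\\ 0&0&1/\sqrt2&-1/\sqrt2\end{bmatrix},\qquad \mathbf x=(1,1,0,0)^T,\qquad \mathbf n=\mathbf 0 .$$

Then $\mu_B=s/\sqrt2$. In (3) and (6), the left side is 1 and the right side is $4\sqrt2s+8s^2<0.65$. Yet $\mathbf t=(2s^2,2s^2,\sqrt2s,\sqrt2s)^T$, so the BTF selects the wrong block. Here $\nu=0.98>d\mu_B$.

*Example 4 (Noise outside the active span):* Let $d=k=1$, and let $\mathbf D\in\mathbb R^{2\times2}$ have unit columns with inner product $1/10$. For $\mathbf x=(1,0)^T$, both isometry inequalities hold with $\delta=0$. Since $\mathbf D$ is invertible, we may choose $\mathbf n$ with $\mathbf D^T\mathbf n=(-3/5,3/5)^T$.

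Without the term $\eta_\perp$ we get $\beta=1/4$, and (8) reads $1<11/5$. Yet $\mathbf t=(2/5,7/10)^T$, so the BTF fails. Replacing $\eta$ by $\|\mathbf D^T\mathbf n\|_{2,\infty}$ would not help, since both equal $3/5$.

The square dictionaries above can be made overcomplete. Take a direct sum with $[\mathbf I\ \ \mathbf H]\otimes\mathbf I_d$, where $\mathbf H$ is a normalized Hadamard matrix of sufficiently large order, and pad $\mathbf x$ and $\mathbf n$ with zeros. The coherences and the outcomes do not change.

## IV. CONCLUSION

The noiseless isometry-based guarantee of [1] follows from one bound on the inactive correlations, because its lower isometry hypothesis already controls the active ones. This proof removes the sub-coherence from the condition and replaces $k$ by $\sqrt k$. The companion guarantees also have short proofs, once $\nu\le d\mu_B$ is assumed in the coherence-only results and the orthogonal part of the noise is included in the noisy isometry-based one.

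## APPENDIX A
## PROOF OF THEOREM 2

*Proof:* Multiplying (4) by $(1+\alpha)\mu_B$ and rearranging gives

$$kd\mu_B<\alpha\lambda. \tag{9}$$

(If $\mu_B=0$, we take (9) as the meaning of (4), and likewise for (8).) Since $\lambda\le1$ and $\alpha\le\sqrt{1-\delta}$, condition (5) follows.

Now assume (5), and let $j\notin\Omega$ and $i\in\Omega$. The triangle inequality, Cauchy–Schwarz, (5) and (2) give, in that order,

$$\|\mathbf t[j]\|_2=\Big\|\sum_{l\in\Omega}\mathbf D[j]^T\mathbf D[l]\,\mathbf x[l]\Big\|_2\le d\mu_B\sum_{l\in\Omega}\|\mathbf x[l]\|_2\le\sqrt k\,d\mu_B\|\mathbf x\|_2<\sqrt{1-\delta}\,\|\mathbf x\|_2\le\|\mathbf t[i]\|_2. \tag{10}$$

∎

## APPENDIX B
## PROOF OF THEOREMS 1 AND 3

*Proof:* Theorem 1 is the case $\mathbf n=\mathbf 0$ of Theorem 3. Put $r=|x_{\min}|/|x_{\max}|\in(0,1]$ and $\varepsilon=kd^2\mu_B+\mu_n/|x_{\max}|$. If $\varepsilon>0$, the right side of (6) exceeds $2\varepsilon$. Hence $2\varepsilon<r^2\le r$, which also holds if $\varepsilon=0$.

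Every off-diagonal entry of $\mathbf D^T\mathbf D$ has magnitude at most $d\mu_B$. Within a block this is the assumption on $\nu$. Across blocks it holds because no entry of a matrix exceeds its spectral norm. Since $\mathbf x$ has $kd$ nonzero entries, every index $p$ satisfies

$$|t_p-x_p|=\Big|\sum_{q\ne p}\mathbf D_p^T\mathbf D_q\,x_q+\mathbf D_p^T\mathbf n\Big|\le\varepsilon|x_{\max}|<\tfrac12|x_{\min}| .$$

Thus $|t_p|>|x_{\min}|/2$ throughout the active blocks, and $|t_p|<|x_{\min}|/2$ elsewhere. All blocks have the same length, so the BTF succeeds, and every retained entry is nonzero. ∎

## APPENDIX C
## PROOF OF THEOREM 4

*Proof:* As in (9), condition (8) reads $kd\mu_B<\beta\lambda$. In particular, $\sqrt k\,d\mu_B<\beta$.

Write $\mathbf n=\mathbf D\mathbf z+\mathbf w$ with $\mathbf z$ supported on the active blocks, and let $\mathbf z[l]$, $l\in\Omega$, be a largest block of $\mathbf z$. Gershgorin's theorem gives $\|\mathbf D[l]^T\mathbf D[l]-\mathbf I\|_2\le(d-1)\nu$. Since $\mathbf D[l]^T\mathbf w=\mathbf 0$,

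$$\eta\ge\|\mathbf D[l]^T\mathbf D\mathbf z\|_2\ge(1-(d-1)\nu)\|\mathbf z[l]\|_2-(k-1)d\mu_B\|\mathbf z[l]\|_2=\lambda\|\mathbf z[l]\|_2. \tag{11}$$

Hence $kd\mu_B\|\mathbf z[l]\|_2\le\beta\eta$. For $j\notin\Omega$ and $i\in\Omega$, we bound the contributions of $\mathbf x$ and $\mathbf z$ as in (10):

$$\begin{aligned}\|\mathbf t[j]\|_2&\le\sqrt k\,d\mu_B\|\mathbf x\|_2+kd\mu_B\|\mathbf z[l]\|_2+\eta_\perp\\&<\beta(\|\mathbf x\|_2+\eta)+\eta_\perp\\&\le\sqrt{1-\delta}\,\|\mathbf x\|_2-\eta\le\|\mathbf t[i]\|_2 .\end{aligned}$$

The last line uses (7), and then (2) with the triangle inequality. ∎
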